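# Payoff Noise as a Substitute for Memory in a Two Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker with discount factor $\delta$ chooses between a safe arm and a risky arm. He has no clock and recalls only his last $k$ outcomes. The risky arm has one of two atomless payoff distributions, with bounded likelihood ratios. We determine how his least per period loss, relative to knowing the distribution, behaves as $H=1/(1-\delta)\to\infty$. For $k=1$ it stays away from zero. For $k=2$ it is $\exp\big(-(1+o(1))\sqrt{\tfrac12\log\rho\,\log H}\big)$, where $\rho$ is the largest likelihood ratio in favor of the bad distribution. For each fixed $k\ge3$ it is $\exp(-\Theta(\log H/\log\log H))$. If he can manipulate his memory through a note with a fixed number $m\ge2$ of values, this last rate holds for each fixed $k\geq1$, with a constant of order $m$ in the exponent.

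## I. Introduction

A society that remembers only its last few generations seems unable to accumulate evidence. If no single experience is very informative, a handful of them cannot be either. This paper shows that the argument fails when experiences differ in small and irrelevant ways, and it measures how much learning then becomes possible.

Our starting point is the model of Li and Majumdar (2005). A decision maker chooses between a safe arm and a risky arm paying $\pm1$, and remembers one outcome. They find that optimal behavior may require randomization, and that it never requires "periodic experimentation," meaning a return to the risky arm after the safe one. They also find that leaving some outcomes unrecorded can help. They ask what happens with longer recall and with other manipulations of memory. We answer these two questions for a patient decision maker whose risky payoffs are atomless and have bounded likelihood ratios. Their own model qualifies once an arbitrarily small independent noise is added to the risky payoff.

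With one period of recall, such noise leaves their optimal value unchanged. With two periods, it lets the decision maker approach the payoff he would get from knowing the state. He sorts bad payoffs into $n$ classes by their noise, and quits when he meets the classes in the order $1,2,\ldots,n$. He can check this with two periods of recall, provided that he rests for a period whenever an intermediate class appears out of turn. Periodic experimentation is now necessary for a vanishing loss, while pure strategies attain the optimal exponent.

Our main results are the matching lower bounds. For two periods of recall we find the exact constant in the exponent. A third period changes the order of the exponent, and no fixed number of further periods changes it again. In particular, with any fixed recall the loss falls more slowly than every negative power of $H$, whereas perfect recall gives $O(\log H/H)$.

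Memory manipulation meets the same barrier. One period of recall, with the option of erasing the latest outcome, already reaches the order attained by three honest periods. A freely rewritten note with a fixed number of values improves only the constant in the exponent.

Bandits with a window of recent outcomes go back to Robbins (1956). Using one's own choices to store information is an idea from that literature; see Smith and Pyke (1965), Samuels (1968), and Geiger, Eloy and Wyart (2021). These papers concern binary payoffs, and their errors vanish only as the window grows. For time invariant finite automata, Hellman and Cover (1970) and Cover and Hellman (1970) show that bounded likelihood ratios keep the error away from zero, even with continuous observations. See also Wilson (2014) and the survey by Berg, Ordentlich and Shayevitz (2024). The known way around this bound is an external clock, which allows one to wait for long runs of evidence (Cover 1968, 1969; Drakopoulos, Ozdaglar and Tsitsiklis 2013). We borrow the run test and replace the clock by payoff noise. In repeated games, Barlo, Carmona and Sabourian (2009) code the history into the fine detail of actions. Our decision maker has only two actions and cannot choose the detail. Finally, lower bounds that count memory states do not apply here, because there is a continuum of them. To our knowledge, neither complete learning in this setting nor the rates below have appeared before.

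Section 1 sets up the model. Section 2 treats one and two periods of recall, section 3 longer recall, and section 4 manipulation. Section 5 records what is left open. The proofs are in the appendix.

## 1. A Two Armed Bandit Problem with Finite Recall

In each period $t=1,2,\ldots$ the decision maker chooses $A_t=e$ (experiment) or $A_t=s$ (safe). The safe arm pays $0$. The risky arm pays independent draws from $P_\theta$, where the state $\theta$ is $h$ with prior probability $\eta\in(0,1)$ and $l$ otherwise. The means are finite and satisfy $\mu_h>0>\mu_l$.

Except in Proposition 2.3, we assume *bounded likelihood ratios*: for some finite $\kappa$,
$$P_l\le\kappa P_h\quad\text{and}\quad P_h\le\kappa P_l .$$
Let $\rho=\operatorname{ess\,sup}dP_l/dP_h$, so that $1<\rho\le\kappa$. Atomlessness is assumed only where it is stated.

The *binary model* of Li and Majumdar has payoffs $\pm1$, with $P_h(1)=P_l(-1)=q\in(\frac12,1)$. The *noisy binary model* adds to each risky payoff an independent uniform draw from $[-\zeta,\zeta]$, where $0<\zeta<1$. The noise says nothing about $\theta$, and $\rho=q/(1-q)$ in both models.

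The outcome $Y_t$ is the payoff if $A_t=e$, and the symbol $c$ if $A_t=s$. Put $Y_t=\emptyset$ for $t\le0$. A strategy with *recall* $k$ is a measurable function $\beta$, under which the probability of $e$ in period $t$ is $\beta(Y_{t-k},\ldots,Y_{t-1})$. The function may depend on the discount factor $\delta$, but not on $t$. The decision maker commits to it at the outset.

Let $H=1/(1-\delta)$. Let $T$ be an independent random date with $\Pr[T=t]=(1-\delta)\delta^{t-1}$, so that $ET=H$. The discounted frequency of experimentation in state $\theta$ is
$$x_\theta={\Pr}_\theta[A_T=e].$$
The normalized value of the strategy is $\eta\mu_hx_h+(1-\eta)\mu_lx_l$. Its *loss* relative to knowing the state is
$$\eta\mu_h(1-x_h)+(1-\eta)|\mu_l|x_l .$$
The loss lies between two constant multiples of the *error* $\max\{1-x_h,x_l\}$. Write $L_k(\delta)$ for the infimum of the loss over strategies with recall $k$. All limits are taken as $\delta\to1$ with the other parameters fixed, and logarithms are natural.

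With perfect recall, one can experiment for a large multiple of $\log H$ periods and then follow a likelihood ratio test. By Hoeffding's inequality, the loss is then $O(\log H/H)$.

## 2. Learning with One and Two Periods of Recall

We begin with three cases in which patience does not bring complete learning. Part (i) extends a calculation of Li and Majumdar, and part (iii) is a discounted form of the Hellman–Cover obstruction.

PROPOSITION 2.1. *Fix $k$. As $\delta\to1$, the loss is bounded away from zero, uniformly over strategies with recall $k$, in each of these cases: (i) $k=1$; (ii) the strategy never experiments after playing safe; (iii) the risky payoff takes finitely many values. Moreover, $L_1(\delta)$ is the same in the binary and noisy binary models.*

Once all three restrictions are lifted, two periods are enough.

PROPOSITION 2.2. *There is $C>0$ such that, for all $\delta$ close to $1$,*
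$$L_2(\delta)\ge C\exp\Big(-\sqrt{\tfrac12\log\rho\,\log H}\Big).$$
*If payoffs are atomless, then*
$$\log\frac1{L_2(\delta)}=(1+o(1))\sqrt{\tfrac12\log\rho\,\log H},$$
*and pure strategies attain this rate. In the noisy binary model the lower bound is attained up to a factor $O(\sqrt{\log H})$.*

To describe the strategy, take disjoint sets of payoffs $B_1,\ldots,B_n$, with $n\ge2$. Say that the *pattern is completed* when the last $n$ risky payoffs lie in $B_1,\ldots,B_n$, in that order. With memory $(y,z)$, where $z$ is the newer outcome, the decision maker plays safe in exactly the following cases:

- (2a) $z\in B_j$ and $y\notin B_{j-1}$, for some $2\le j\le n-1$;
- (2b) $z\in B_n$ and $y\in B_{n-1}$;
- (2c) $z=c$, and either $y\in B_n$ or $y=c$.

Rule (2a) inserts a one period pause after a payoff that comes out of turn. So if a payoff in $B_j$, $j<n$, is not followed by a pause, it must have been preceded by payoffs in $B_1,\ldots,B_{j-1}$. Rules (2b) and (2c) then end experimentation at the first completion of the pattern.

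If each $B_j$ consists of the worst news available, the pattern is about $\rho^n$ times likelier in state $l$ than in state $h$. We size the sets so that it typically arrives well before date $H$ in state $l$, and well after it in state $h$. A longer pattern discriminates better. However, it needs larger sets to arrive on time, and larger sets cause more pauses. This tradeoff produces the square root. The lower bound shows that no strategy escapes it.

The strategy does not need exact payoffs. It sorts each remembered outcome into one of $n+2$ classes, with $n$ of order $\sqrt{\log H}$. Yet by Proposition 2.1(iii), for any given $k$ a sufficiently patient decision maker does better with recall two in the noisy binary model than with recall $k$ in the binary model.

Complete learning also does not depend on there being only two states.

PROPOSITION 2.3. *There are pure strategies with recall two, depending only on $\delta$, with the following property. For every payoff distribution on $[-1,1]$ with a Riemann integrable density and mean $\mu$, the normalized value tends to $\max\{\mu,0\}$. Hence the loss tends to zero under every prior on such distributions.*

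## 3. Longer Recall

With three periods of recall, a pause can mark progress through the pattern rather than a failure. The decision maker plays safe in period $t$ in exactly the following cases:

- (3a) $Y_{t-1}\in B_1$;
- (3b) $Y_{t-3}\in B_{j-1}$, $Y_{t-2}=c$ and $Y_{t-1}\in B_j$, for some $2\le j\le n$;
- (3c) $Y_{t-1}=c$, and either $Y_{t-2}\in B_n$ or $Y_{t-2}=c$.

Now only $B_1$ must be very rare. What limits the length of the pattern is that its sets are disjoint. Its probability is therefore at most $n^{-n}$, and waiting for it is useful only when $n$ is at most about $\log H/\log\log H$. The next result shows that every strategy with fixed recall faces a limit of this order.

PROPOSITION 3.1. *If payoffs are atomless and $k\ge3$ is fixed, then*
$$\big(\tfrac12\log\rho-o(1)\big)\frac{\log H}{\log\log H}\le\log\frac1{L_k(\delta)}\le300\,\kappa k2^k\frac{\log H}{\log\log H}$$
*for $\delta$ close to $1$. Pure strategies with recall three achieve the first inequality. The second holds for every fixed $k\ge1$, with or without atoms.*

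The proof of the second inequality follows the conditional probability that the decision maker will be experimenting at date $T$. This is a martingale, and its expected total movement bounds the sensitivity of his behavior to the payoff distribution. Each level in $[0,1]$ can account for only a limited amount of movement. With finitely many memory states, finitely many levels account for all of it, which gives Proposition 2.1(iii).

With a continuum of memory states we use instead the fact that the window is overwritten every $k$ periods. Whatever the present memory, the law of the memory $k$ periods ahead is dominated by one fixed finite measure. We show that this allows $O(\log H/\log\log H)$ levels to account for all but a negligible part of the movement.

## 4. Memory Manipulation

Suppose that the decision maker has recall $k$ and also keeps a *note* with values in $\{1,\ldots,m\}$, initially $1$. His choice may depend on the note. After each period he rewrites it by any time invariant rule, possibly random, that depends on the old note, the old window and the new outcome. Let $L_{k,m}(\delta)$ be the infimum of the loss, so that $L_{k,1}=L_k$.

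A note can specify which remembered outcomes are to be treated as erased, or as replaced by false reports from a fixed finite list. The clean slate manipulation of Li and Majumdar is a special case with $k=1$ and $m=2$, in which the note says whether the last outcome is read as $\emptyset$.

PROPOSITION 4.1. *If payoffs are atomless and $k\ge1$ and $m\ge2$ are fixed, then*
$$\big(\tfrac12\lfloor m/2\rfloor\log\rho-o(1)\big)\frac{\log H}{\log\log H}\le\log\frac1{L_{k,m}(\delta)}\le300\,\kappa k2^km\frac{\log H}{\log\log H}$$
*for $\delta$ close to $1$. Recall one achieves the first inequality, and for $m=2$ it does so by erasure alone. The second inequality holds with or without atoms.*

For $m=2$ the strategy records a payoff only if it begins or extends the pattern, and otherwise leaves a clean slate. This connects two themes of Li and Majumdar's paper. The pause in rule (2a) is an honest way of erasing a payoff, and it costs one period of experimentation. Manipulation removes that cost, and a third period of recall makes it negligible. Once the cost is gone, the order of the exponent improves no further.

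## 5. Open Questions

We have found the exact constant in the exponent only for honest recall of two periods. For longer recall, we do not know whether the factor $k2^k$ in Proposition 3.1 has the right order. Proposition 4.1 does not cover manipulations that carry a real valued payoff forward indefinitely, since the window is then no longer overwritten.

We have also assumed commitment. The strategies behind Propositions 2.2, 3.1 and 4.1 eventually stop in both states. Under the undiscounted beliefs used by Li and Majumdar, a decision maker who has stopped therefore holds his prior, and would like to begin again. What rates are possible under time consistency is not settled here.

## Appendix

A measure satisfies $\nu'\le\nu$ if the inequality holds on every measurable set. The unit mass at $z$ is written $\mathbf 1_z$.

### A.1. Proof of Proposition 2.1

PROOF. Let $\varepsilon$ be the error of the strategy.

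(i) Put $a_\theta=\int(1-\beta)\,dP_\theta$. Conditioning on the previous choice gives
$$x_\theta=(1-\delta)\beta(\emptyset)+\delta\big[(1-a_\theta)x_\theta+\beta(c)(1-x_\theta)\big],$$
so
$$x_\theta=\frac{(1-\delta)\beta(\emptyset)+\delta\beta(c)}{1-\delta+\delta\beta(c)+\delta a_\theta}.$$
Since $a_l\le\rho a_h$, we have $x_l\ge x_h/\rho$, and so $\varepsilon\ge1/(1+\rho)$. In the noisy binary model, averaging $\beta$ over the noise leaves both $a_\theta$ unchanged. This proves the last sentence of the proposition.

(ii) Let $X_1,X_2,\ldots$ be the risky payoffs. Put $a_\theta=E_\theta[1-\beta(X_1,\ldots,X_k)]$ and $b_\theta=\Pr_\theta[A_k=s]$. Then $a_l\le\kappa^ka_h$ and $b_l\le\kappa^kb_h$. A union bound over the date of stopping gives $1-x_l\le b_l+Ha_l$.

Let $j=\lceil H/k\rceil$. As long as experimentation continues, the choices in periods $k+1,2k+1,\ldots,jk+1$ depend on disjoint blocks of payoffs. Hence for $t>jk$,
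$${\Pr}_h[A_t=s]\ge\max\{b_h,\,1-(1-a_h)^j\}.$$
For large $H$ we have $\Pr[T>jk]\ge\delta^{H+k}\ge\frac14$. Thus $b_h\le4\varepsilon$ and $1-e^{-Ha_h/k}\le4\varepsilon$. If $\varepsilon\le\frac18$, the latter gives $Ha_h\le8k\varepsilon$. Then $1-\varepsilon\le\kappa^k(4+8k)\varepsilon$. In every case $\varepsilon\ge1/(13k\kappa^k)$.

Part (iii) is proved in Step 2 of A.4. *Q.E.D.*

### A.2. Proof of Proposition 2.2

The following estimate is used for both honest strategies.

LEMMA A.1. *Let risky payoffs have law $P$, and let $p=\prod_jP(B_j)>0$. Suppose that a strategy plays safe forever after the first completion of the pattern. Call any earlier safe period a pause, and suppose that each period is a pause with probability at most $\pi$. Then $x=\Pr[A_T=e]$ satisfies*
$$x\le\frac n{Hp},\qquad1-x\le\pi+Hp.$$

PROOF. Let the pattern first be completed by the $N$-th risky payoff. Splitting the payoffs into blocks of length $n$ shows that $EN\le n/p$. The first bound follows from $x\le EN/H$. If $A_T=s$, then period $T$ is a pause or $N<T$. By a union bound, $\Pr[N<T]\le p\,ET=Hp$. *Q.E.D.*

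For the two state constructions, fix $\rho'\in(1,\rho)$ and let $B=\{dP_l/dP_h\ge\rho'\}$. This set has positive probability in both states. In the noisy binary model we may take $\rho'=\rho$. If $P_\theta$ is atomless, $B$ contains disjoint sets of any prescribed $P_\theta$-probabilities whose sum is at most $P_\theta(B)$. We write $p_\theta=\prod_jP_\theta(B_j)$.

PROOF OF THE PROPOSITION.

**The strategy.** Under (2a)–(2c), we claim that if $Y_t\in B_j$ with $j<n$ and $A_{t+1}=e$, then
$$(Y_{t-j+1},\ldots,Y_t)\in B_1\times\cdots\times B_j.$$
This is trivial for $j=1$. For $j\ge2$, rule (2a) did not apply, so $Y_{t-1}\in B_{j-1}$. Also $A_t=e$, and the claim follows by induction.

Thus (2b) applies only at a completion. Conversely, a run of risky payoffs in $B_1,\ldots,B_n$ is not interrupted by a pause and triggers (2b), after which (2c) applies forever. A pause lasts one period and follows a payoff in $\bigcup_jB_j$. So Lemma A.1 applies with $\pi=\sum_jP(B_j)$.

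Put
$$\psi=\sqrt{\tfrac12\log\rho'\log H},\qquad n_0=\frac{\log H}\psi,\qquad n=\lceil n_0\rceil,\qquad w=H^{-1/n}(\rho')^{-1/2}.$$
Since $1/n\ge1/n_0-1/n_0^2$, we have $(\log H)/n\ge\psi-\frac12\log\rho'$, and so $w\le e^{-\psi}$. Also $(\rho')^{-n/2}\le e^{-\psi}$. As $nw\to0$, we can choose disjoint $B_j\subset B$ with $P_h(B_j)=w$. Then $Hp_h=(\rho')^{-n/2}$ and $Hp_l\ge(\rho')^{n/2}$. By Lemma A.1 the error is at most $(n+1)e^{-\psi}$. Letting $\rho'\uparrow\rho$, or taking $\rho'=\rho$ in the noisy binary model, gives the stated upper bounds on the loss.

**The lower bound.** Fix any strategy $\beta$ with recall two. Let $\varepsilon$ be the larger of its error and $1/H$, and put $\lambda=12\kappa^3\varepsilon$. It is enough to prove a bound of the stated form for $\varepsilon$, since such a bound exceeds $1/H$ for large $H$. We may assume $\lambda\le1/(14\kappa^2)$. Then $\varepsilon\le1/168$ and $\delta\ge1-\varepsilon$.

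For a sequence of events $E_t$, write $\langle E_t\rangle_\theta=\sum_{t\ge1}\delta^{t-1}\Pr_\theta[E_t]$. Events that mention $A_0$ are empty. Union bounds give
$$\langle A_{t-1}=A_t=e\rangle_h\ge H-1-2\varepsilon H\ge(1-3\varepsilon)H,\qquad\langle A_{t-1}=A_t=s\rangle_l\ge(1-3\varepsilon)H.\tag{1}$$

Define the measure $G_\theta(\cdot)=\langle Y_{t-1}\in\cdot\,,\,A_t=e\rangle_\theta$, whose total mass is $Hx_\theta$. For real $z$ let
$$g_\theta(z)=\delta\int\beta(y,z)\,G_\theta(dy).\tag{2}$$
Writing $\beta_\emptyset=\beta(\emptyset,\emptyset)$ and $r_\theta=G_\theta(\{c\})$, we have
$$G_\theta=\beta_\emptyset\mathbf 1_\emptyset+r_\theta\mathbf 1_c+g_\theta P_\theta .$$
Note that $g_h\le H$ and $g_l\le\varepsilon H$. Put $\bar g_\theta=\int g_\theta\,dP_\theta$. By (1), $\bar g_h\ge(1-3\varepsilon)H$.

*Step 1: few payoffs are often followed by a safe period.* Let $D=\{z\in\mathbb R:g_h(z)<H/2\}$. Markov's inequality for $H-g_h$ and the definition of $D$ give
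$$P_h(D)\le6\varepsilon,\qquad g_l\le2\varepsilon g_h\ \text{ outside }D.\tag{3}$$

*Step 2: $r_l\le\lambda r_h$.* Define
$$i_\theta=\delta\beta_\emptyset\int\beta(\emptyset,z)P_\theta(dz),\qquad f_\theta=\delta\int\beta(c,z)P_\theta(dz),\qquad S_\theta=i_\theta+r_\theta f_\theta,$$
$$W_\theta=\delta\iint g_\theta(y)(1-\beta(y,z))\,P_\theta(dy)P_\theta(dz).$$
Here $S_\theta$ and $W_\theta$ are the discounted numbers of starts and ends of runs of at least two experiments. Integrating (2) gives $\bar g_\theta=S_\theta+\delta\bar g_\theta-W_\theta$, that is,
$$S_\theta=W_\theta+\bar g_\theta/H.\tag{4}$$

For $z\in D$, equation (2) gives
$$\delta\int g_h(y)(1-\beta(y,z))P_h(dy)\ge\delta\bar g_h-g_h(z)\ge H/4.$$
Hence $HP_h(D)\le4W_h$. Split $W_l$ according to whether $y\in D$. By (3),
$$W_l\le2\kappa^2\varepsilon W_h+\kappa\varepsilon HP_h(D)\le6\kappa^2\varepsilon W_h.$$
Also $\bar g_l\le\varepsilon H\le2\varepsilon\bar g_h$. So (4) yields $\kappa S_l\le\frac12\lambda S_h$.

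It follows that $i_h\le\kappa i_l\le\frac12S_h$, and therefore $r_hf_h\ge\frac12S_h>0$. Finally,
$$r_lf_h\le\kappa r_lf_l\le\kappa S_l\le\lambda r_hf_h,$$
which proves the step.

*Step 3: comparison on all payoffs.* Write (2) as $g_\theta=g_0+a_\theta+K_\theta g_\theta$, where $g_0(z)=\delta\beta_\emptyset\beta(\emptyset,z)\le1$ and
$$a_\theta(z)=\delta r_\theta\beta(c,z)+\delta\int_{\mathbb R\setminus D}g_\theta(y)\beta(y,z)P_\theta(dy),\qquad K_\theta f(z)=\delta\int_Df(y)\beta(y,z)P_\theta(dy).$$
By (3) and Step 2, $a_l\le\lambda a_h$. For $f\ge0$ we have $K_lf\le\rho K_hf$. In the supremum norm, $\|K_l\|\le P_l(D)\le6\kappa\varepsilon\le\lambda$.

Let $n=\lceil\log H/\log(1/\lambda)\rceil$, so that $\lambda^nH\le1$. Iterating the equation for $g_h$ gives $g_0+\sum_{j=0}^nK_h^ja_h\le g_h$. Iterating the equation for $g_l$ then gives
$$\begin{aligned}g_l&=\sum_{j=0}^nK_l^j(g_0+a_l)+K_l^{n+1}g_l\\&\le g_0+\sum_{j\ge1}\lambda^j+\lambda\rho^n\sum_{j=0}^nK_h^ja_h+\lambda^{n+1}H\\&\le(1+\lambda\rho^n)g_h+3\lambda.\end{aligned}$$
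Together with Step 2, this shows
$$G_l\le\kappa(1+\lambda\rho^n)G_h+3\lambda P_l.\tag{5}$$

*Step 4: safe spells.* The discounted number of safe spells that reach a second period is
$$F_\theta=\delta(1-\beta_\emptyset)(1-\beta(\emptyset,c))+\delta^2\iint(1-\beta(y,z))(1-\beta(z,c))\,G_\theta(dy)P_\theta(dz).$$
By (5),
$$F_l\le\kappa^2(1+\lambda\rho^n)F_h+3\lambda.\tag{6}$$

After its second period, a spell continues with probability $1-\beta(c,c)$ per period in either state. Thus
$$\langle A_{t-1}=A_t=s\rangle_\theta=\tau F_\theta,\qquad\tau=\frac1{1-\delta(1-\beta(c,c))}\le H.$$
In state $h$ this is at most $\varepsilon H$. In state $l$ it is at least $H/2$, by (1). Hence $F_l\ge\frac12$ and $F_h\le2\varepsilon F_l\le\lambda F_l$. Dividing (6) by $F_l$, we get
$$1\le\kappa^2\lambda^2\rho^n+\kappa^2\lambda+6\lambda\le\kappa^2\lambda^2\rho^n+\tfrac12.$$

With $v=\log(1/\lambda)$, this gives $2v\le\log(2\kappa^2\rho)+(\log\rho\log H)/v$. Therefore
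$$v\le\sqrt{\tfrac12\log\rho\log H}+\tfrac12\log(2\kappa^2\rho),$$
which is the required bound on $\varepsilon$. *Q.E.D.*

### A.3. Proof of Proposition 2.3

PROOF. Let $n=\lceil\sqrt{\log H}\rceil$ and $w=H^{-1/n}$, so that $nw\to0$. Divide $[-1,1]$ into equal intervals $I_1,\ldots,I_n$, with midpoints $y_i$. For large $H$, each $I_i$ contains $n$ disjoint intervals of length $w(1-y_i)|I_i|$. Let $B_j$ be the union over $i$ of the $j$-th of these, and use the strategy (2a)–(2c).

Suppose that payoffs have law $P$, with Riemann integrable density $f$. For every $j$,
$$\sum_i(1-y_i)|I_i|\inf_{I_i}f\le\frac{P(B_j)}w\le\sum_i(1-y_i)|I_i|\sup_{I_i}f.$$
Both sums tend to $\int(1-y)f(y)\,dy=1-\mu>0$. So in Lemma A.1 we have $\pi=O(nw)\to0$ and $Hp=(1-\mu+o(1))^n$.

The lemma gives $x\to1$ if $\mu>0$, and $x\to0$ if $\mu<0$. In all cases the value $\mu x$ tends to $\max\{\mu,0\}$. The claim about priors follows by bounded convergence. *Q.E.D.*

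### A.4. Proof of Proposition 3.1

The lower bound on the loss rests on a lemma about random variables whose laws are dominated by one measure.

LEMMA A.2. *Fix $V\ge1$, and let $H$ be large enough in terms of $V$. For every measure $\nu$ on $[0,1]$ of mass at most $V$, there is a set $\mathcal N\subset\mathbb R$ of at most $17V\log H/\log\log H$ points with the following property. If $X$ has law at most $\nu$, mean $\bar x$, and $\sigma=E|X-\bar x|\ge H^{-2}$, then for some $a\in\mathcal N$,*
$$\Delta(a):=E(X-a)^+-(\bar x-a)^+\ge\sigma/8.$$

PROOF. For $\gamma>0$, let $Q_\gamma$ consist of the quantiles $\min\{z:\nu((-\infty,z])\ge i\gamma\}$, for integers $1\le i\le\nu([0,1])/\gamma$. This set has at most $V/\gamma$ points, all in $[0,1]$. It meets every closed interval of $\nu$-mass at least $\gamma$.

Put $\Lambda=\sqrt{\log H}$. For each $z\in Q_{1/2}$, place in $\mathcal N$:

- the point $z$;
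- the points $z\pm\Lambda^{-j}$, for integers $j\ge0$ with $\Lambda^j\le4H^2$;
- the points $z+(7/8)^i(b-z)$, for $b\in Q_{1/(16\Lambda)}$ and integers $0\le i\le1+\log(2\Lambda)/\log(8/7)$.

The first two kinds number at most $(16V+o(1))\log H/\log\log H$. The third kind numbers $O(V^2\Lambda\log\Lambda)$, which is of smaller order. This gives the bound on $|\mathcal N|$.

We have $\Delta(\bar x)=\sigma/2$. Also $\Delta$ is $1$-Lipschitz, being the difference of two nonincreasing $1$-Lipschitz functions. So any point of $\mathcal N$ within $\sigma/4$ of $\bar x$ will do.

By Markov's inequality, $[\bar x-2\sigma,\bar x+2\sigma]$ has $\nu$-mass at least $\frac12$, so it contains some $z\in Q_{1/2}$. Let $d=|\bar x-z|\le\min\{2\sigma,1\}$. If $d\le\sigma/4$ we are done, so assume $d>\sigma/4$. Since $\Delta(a)$ also equals $E(a-X)^+-(a-\bar x)^+$, the cases $z<\bar x$ and $z>\bar x$ are symmetric. Assume $z<\bar x$.

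Take $j\ge0$ with $d\le\Lambda^{-j}<\Lambda d$. Then $\Lambda^j\le1/d\le4H^2$, so $a=z+\Lambda^{-j}$ lies in $\mathcal N$, and $a\ge\bar x$. Put $a'=2a-\bar x$, so that
$$0\le a'-\bar x\le2(\Lambda-1)d\le4\Lambda\sigma.$$

Suppose first that $\nu([\bar x,a'])<1/(16\Lambda)$. Take expectations in
$$(X-\bar x)^+\le2(X-a)^++(a'-\bar x)\,1\{\bar x\le X\le a'\}.$$
This gives $\sigma/2\le2\Delta(a)+\sigma/4$, as required.

Otherwise $[\bar x,a']$ contains some $b\in Q_{1/(16\Lambda)}$, and $d\le b-z\le2\Lambda d$. Take the least $i\ge0$ with $(7/8)^i(b-z)\le d$. The point $z+(7/8)^i(b-z)$ lies in $\mathcal N$ and is within $d/8\le\sigma/4$ of $\bar x$. *Q.E.D.*

PROOF OF THE PROPOSITION.

**The strategy.** Under (3a)–(3c), an experiment is followed by a safe period exactly when the risky payoffs so far end with a run in $B_1,\ldots,B_j$, for some $j\ge1$. This follows by induction on the number of experiments. Indeed, (3a) covers $j=1$, and (3b) asks that the preceding risky payoff lay in $B_{j-1}$ and was followed by a safe period.

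By (3c), the safe spell lasts one period if $j<n$, and forever if $j=n$. A pause in period $t$ requires $Y_{t-1}\in B_j$, $Y_{t-3}\in B_{j-1}$, and so on down to $Y_{t-2j+1}\in B_1$, for some $j$. So Lemma A.1 applies with $\pi=\sum_j\prod_{i\le j}P(B_i)$.

Let $n=\lfloor\log H/\log\log H\rfloor$. Choose disjoint $B_j\subset B$ with
$$P_h(B_1)=(\rho')^{-n/2},\qquad P_h(B_j)=H^{-1/(n-1)}\le1/\log H\quad(j\ge2).$$
This is possible because the total probability tends to zero. Then $Hp_h=(\rho')^{-n/2}$ and $Hp_l\ge(\rho')^{n/2}$. In state $h$ we have $\pi\le2(\rho')^{-n/2}$. The error is at most $(n+3)(\rho')^{-n/2}$, and letting $\rho'\uparrow\rho$ proves the first inequality.

**The lower bound.** We allow a note with $m\ge1$ values, so as to cover section 4 as well. Fix a strategy, and let $Z_t$ consist of the window and the note at the end of period $t$. For $\alpha\in[0,1]$, let payoffs have law $P_\alpha=(1-\alpha)P_l+\alpha P_h$. Put $I=1\{A_T=e\}$ and $x(\alpha)=E_\alpha I$, so that $x(0)=x_l$ and $x(1)=x_h$.

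*Step 1: sensitivity is bounded by movement.* Fix $\alpha$ and take all expectations under it. Let $\varphi=d(P_h-P_l)/dP_\alpha$ and $\varphi(c)=0$. Then $|\varphi|\le\kappa$ and $\int\varphi\,dP_\alpha=0$. A change of measure gives
$${\Pr}_{\alpha'}[A_t=e]=E\Big[1\{A_t=e\}\prod_{i\le t}\big(1+(\alpha'-\alpha)\varphi(Y_i)\big)\Big].$$
The derivative at $\alpha'=\alpha$ is at most $\kappa t$ in absolute value, uniformly in $\alpha$. We may therefore differentiate the discounted sum term by term:
$$x'(\alpha)=\sum_{t\ge0}E[I\xi_t],\qquad\xi_t=\varphi(Y_{t+1})1\{T>t\}.$$

Let $\mathcal F_t$ be generated by $Z_0,\ldots,Z_t$ and the events $\{T=i\}$, $i\le t$. Put $M_t=E[I\mid\mathcal F_t]$, so that $M_0=x(\alpha)$. On $\{T\le t\}$ we have $M_t=I$. Since $Z_t$ is a time homogeneous Markov chain and $T$ is memoryless, on $\{T>t\}$ we have $M_t=u(Z_t)$. Here $u$ takes values in $[0,1]$ and does not depend on $t$.

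The variable $\xi_t$ is $\mathcal F_{t+1}$-measurable, and $E[\xi_t\mid\mathcal F_t]=0$. Hence $E[I\xi_t]=E[(M_{t+k}-M_t)\xi_t]$, and
$$x'(\alpha)\le\kappa\sum_{t\ge0}E\sigma_t,\qquad\sigma_t=E\big[|M_{t+k}-M_t|\,\big|\,\mathcal F_t\big].\tag{7}$$
Note that $\sigma_t=0$ on $\{T\le t\}$.

*Step 2: the contribution of one level.* We use the telescoping argument familiar from Doob's upcrossing inequality. For real $a$, put
$$\Delta_t(a)=E[(M_{t+k}-a)^+\mid\mathcal F_t]-(M_t-a)^+\ge0.$$
The sequence $E(M_t-a)^+$ is nondecreasing. It starts at $(x(\alpha)-a)^+$ and never exceeds $E(I-a)^+$. Since $(I-a)^+-(x(\alpha)-a)^+\le I$, we obtain
$$\sum_{t\ge0}E\Delta_t(a)\le k\,x(\alpha).\tag{8}$$

This already proves Proposition 2.1(iii). If payoffs take $d$ values, then $u$ takes at most $R=m(d+2)^k$ values. On $\{T>t\}$ we have $\sigma_t=2\Delta_t(u(Z_t))$. Summing (8) over the values of $u$ and using (7) gives $x'\le2\kappa kRx$. Thus $x_h\le e^{2\kappa kR}x_l$ for every $\delta$, and the error is at least $1/(1+e^{2\kappa kR})$.

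*Step 3: few levels suffice.* Given the past, each outcome has conditional law at most $P_\alpha+\mathbf 1_c$. So, given $\mathcal F_t$, the law of $Z_{t+k}$ is at most the product of $(P_\alpha+\mathbf 1_c)^{\otimes k}$ and counting measure on the notes. Let $\nu$ be the image of this product under $u$, plus $\mathbf 1_0+\mathbf 1_1$. The conditional law of $M_{t+k}$ is then at most $\nu$, for every $t$. The mass of $\nu$ is $m2^k+2$, which is at most $V=2m2^k$.

Take $\mathcal N$ from Lemma A.2. The conditional mean of $M_{t+k}$ is $M_t$, so the lemma gives, almost surely,
$$\sigma_t\le8\sum_{a\in\mathcal N}\Delta_t(a)+H^{-2}1\{T>t\}.$$
Substitute this in (7), and use (8) and $\sum_{t\ge0}\Pr[T>t]=H$. We find
$$x'(\alpha)\le N\Big(x(\alpha)+\frac1H\Big),\qquad N=272\,\kappa k2^km\frac{\log H}{\log\log H}.$$
The set $\mathcal N$ depends on $\alpha$ and on the strategy, but $N$ does not. Integrating over $\alpha$ gives $x_h+1/H\le e^N(x_l+1/H)$.

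If $x_h<\frac12$, the error exceeds $\frac12$. Otherwise $x_l\ge\frac12e^{-N}-1/H$, and this is at least $\frac14e^{-N}$ for large $H$ because $N=o(\log H)$. The loss is at least a constant multiple of the error, so for large $H$,
$$\log\frac1{L_{k,m}(\delta)}\le300\,\kappa k2^km\frac{\log H}{\log\log H}.\tag{9}$$
The case $m=1$ completes the proof. *Q.E.D.*

### A.5. Proof of Proposition 4.1

PROOF. The second inequality is (9). For the first, let $J=\lfloor m/2\rfloor$ and $n=\lfloor\log H/\log\log H\rfloor$. Choose disjoint $B_j\subset B$ with
$$P_l(B_j)=(\rho')^{J/2}H^{-1/n}\le(\rho')^{J/2}/\log H.$$
This is possible for large $H$, since the total probability tends to zero. Then $Hp_l=(\rho')^{nJ/2}$ and $p_h\le(\rho')^{-n}p_l$. Put $r=p_l/n$, which tends to zero.

The note holds a flag and a counter in $\{0,\ldots,J-1\}$, initially $0$. The flag marks the new payoff as *kept* if it lies in $B_1$, or if it lies in $B_j$ and the previous outcome was a kept payoff in $B_{j-1}$. Any other payoff is *erased*. By induction, a kept payoff in $B_n$ marks exactly a completion of the pattern.

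The decision maker plays safe if his last outcome is $c$, or if it marks a completion and the counter is $J-1$. Otherwise he experiments. After an experiment in period $t$, he first raises the counter by one if period $t-1$ was a completion. He then, independently with probability $r$, *resets* it to $0$. All this needs recall one and $2J\le m$ note values. For $J=1$ only the flag is used.

There are no pauses, and the counter holds the number of earlier completions with no later reset. So he stops for good after the first date $t_J$ for which there are completions at $t_1<\cdots<t_J$ with no reset in $(t_1,t_J]$. For the estimates, extend the independent sequences of payoffs and resets to all dates.

In state $h$, note that two occurrences of the pattern cannot overlap, because the $B_j$ are disjoint. A union bound over $t_1<T$ and the gaps $t_{i+1}-t_i$ gives
$$1-x_h\le Hp_h\Big(\sum_{d\ge1}p_h(1-r)^d\Big)^{J-1}\le Hp_h\Big(\frac{p_h}r\Big)^{J-1}\le n^{J-1}(\rho')^{-nJ/2}.$$

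In state $l$, divide time into stretches of $n\lceil1/p_l\rceil\le2/r$ periods. A stretch contains the whole pattern with probability at least $1-e^{-1}>\frac12$. Independently, it contains no reset with probability at least $(1-r)^{2/r}\ge\frac1{16}$. If $J$ consecutive stretches have both properties, he has made his last experiment by their end. The expected number of experiments is therefore at most $32^J\cdot2J/r$, and
$$x_l\le\frac{2J\,32^J}{Hr}=2J\,32^Jn\,(\rho')^{-nJ/2}.$$

Both errors are at most $\exp\big(-(\frac12J\log\rho'-o(1))n\big)$. Letting $\rho'\uparrow\rho$ finishes the proof. *Q.E.D.*
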